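# Robust Aggregators Collapse to the Weighted Mean on Large Rings and Tori under Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Li, Vlaski and Ling asked on which topologies the weighted mean can outperform robust aggregators under label poisoning. We study this question on rings and tori. First, when data are placed at random on a large ring, decentralized gradient descent with the trimmed mean converges to stationarity for the pooled cost, poisoned agents included. Trimming has no asymptotic effect, even if the regular data are homogeneous and the attack is arbitrarily strong. An approximate version holds on two- and three-dimensional tori. Second, under mild heterogeneity, no monotone aggregator that ignores the order of its inputs improves on the weighted mean by more than a factor of four, even if the poisoned agents are evenly spread. On tori with a large communication range, this factor tends to one. Third, averaging opposite neighbors before trimming restores an error that depends on neither the attack strength nor the network size.

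## I. Introduction

In decentralized learning, each agent takes a gradient step on its own data and then aggregates the models of its neighbors. Under label poisoning, some agents hold corrupted labels but still follow this protocol. The usual defense replaces the weighted mean by a robust aggregator, such as the trimmed mean (TriMean) [3].

Let $\delta$ be the fraction of poisoned agents and $\delta_{\max}$ their largest fraction in the neighborhood of a regular agent. Let $A$ bound the disturbance of the poisoned gradients and $\xi$ the heterogeneity of the regular ones. Peng et al. [1] showed that the weighted mean has learning error $O(\delta^2A^2)$ on every network, while the best robust aggregators have error $O(\delta_{\max}^2\xi^2)$ on well-connected networks. This suggests that robust aggregation wins whenever $\delta_{\max}\approx\delta$ and $\xi\ll A$.

Their upper bound for robust aggregators, however, forces the regular network to have diameter at most two. We show that the comparison changes on rings and tori, the standard networks of large diameter.

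**C1)** We identify the limit of TriMean on large rings with randomly placed data, for smooth nonconvex costs. It is the limit of the weighted mean. On two- and three-dimensional tori of range $r$, the difference is $O(1/r)$ times the spread of the gradients (Theorem 1).

**C2)** We introduce the paired trimmed mean. In fixed model dimension, it recovers the order $\delta_{\max}^2\xi^2$ on rings and tori of every size (Theorem 2).

**C3)** We prove a lower bound of order $\min\{\xi^2,\delta^2A^2\}$ for every anonymous monotone aggregator, with $\delta_{\max}\le2\delta$. On tori of large range the constant tends to one. The weighted mean is then asymptotically optimal in this class as soon as $\xi\ge\delta A$ (Theorem 3).

### A. Related Works

The closest works are [1] and its centralized predecessor [2]. Both establish the advantage of the mean when $\xi$ is of the same order as $A$. The lower bound in [1] is $\Omega(\delta_{\max}^2\min\{A^2,\xi^2\})$, on a specially built graph. At $\xi=\delta A$, Theorem 3 exceeds it by a factor of order $\delta^{-2}$.

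Guarantees for Byzantine-robust gossip [4]–[6] require the adversarial weight to be small relative to a spectral gap. They do not apply to large rings or tori with fixed range and fixed contamination rate. Convex hull guarantees for local trimming [7] give an error of order $\xi^2$ for scalar quadratics.

It is known that an attacker can hide inside the spread of honest updates [8], and that added symmetric noise moves the median toward the mean [9]. Here the network creates the spread itself. A similar effect occurs in surface growth, where a local defect can tilt an interface and change its speed [10].

Our proofs use additive eigenvectors of monotone maps [11], the perturbed test function method [12], the $L^2$ perturbation argument of Cordes [13], and Doksum's bound on location functionals [14]. Theorem 1 is a homogenization result in the spirit of [15], with an explicit limit. Pairing opposite neighbors is standard in monotone finite difference schemes [16].

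### B. A Motivating Example

Consider a ring on which each agent has two neighbors on either side. TriMean discards the largest and the smallest of its five inputs. With step size $\gamma$, suppose that an isolated poisoned agent shifts its message by $\gamma A$. If all models agree, this message is discarded.

Now suppose that the models increase by more than $\gamma A$ from each agent to the next along an arc. The five messages are then sorted by position, whoever is poisoned. TriMean discards the two farthest neighbors and averages the other three, so it acts as a weighted mean. The height of such a ramp is proportional to $\gamma$, so the consensus error still vanishes as $\gamma\to0$. This raises the question:

*Do such ramps form by themselves, and which aggregators can withstand them?*

## II. Problem Formulation

The agents are the points of $\mathcal W=(\mathbb Z/n\mathbb Z)^m$, so that $m=1$ gives a ring. Fix a range $r\ge2$ with $2r+1\le n$, and let $Q=\{-r,\dots,r\}^m$ and $N=|Q|$. The closed neighborhood of agent $w$ is $w+Q$. We identify functions on $\mathcal W$ with periodic functions on $\mathbb Z^m$.

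Agent $w$ has a cost $\hat f_w:\mathbb R^D\to\mathbb R$. The goal is to minimize $f=|\mathcal R|^{-1}\sum_{w\in\mathcal R}\hat f_w$, where $\mathcal R$ is the set of regular agents. An aggregator is a map $F:\mathbb R^Q\to\mathbb R$, applied to each coordinate. Starting from a common $x^0$, all agents run $K$ iterations of

$$
x_w^{k+1}=F\Big(\big(x^k_{w+z}-\gamma\nabla\hat f_{w+z}(x^k_{w+z})\big)_{z\in Q}\Big),\qquad \gamma=K^{-1/2}. \tag{1}
$$

This is Algorithm 1 of [1]. Let $\bar x^k$ be the average regular model, and write

$$
\mathcal E_K(H)=\frac1K\sum_{k=0}^{K-1}\|\nabla H(\bar x^k)\|^2 .
$$

The learning error is $\mathcal E_K(f)$, and the consensus error is $\max_w\|x_w^k-\bar x^k\|^2$.

On these regular graphs, the Metropolis–Hastings weighted mean (WeiMean) is the plain average. $\mathrm{TriMean}_b$ discards the $b$ largest and $b$ smallest inputs and averages the rest. We define the **paired trimmed mean** by

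$$
\mathrm{PairTri}_b(y)=\mathrm{TriMean}_b\Big(\big(\tfrac12(y_z+y_{-z})\big)_{z\in Q}\Big).
$$

## III. Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** The cost $f$ is bounded below.

**Assumption 2.** Every $\nabla\hat f_w$ is $L$-Lipschitz.

**Assumption 3.** $\|\nabla\hat f_w(x)-\nabla f(x)\|\le\xi$ for all $x$ and all regular $w$.

**Assumption 4.** $\|\nabla\hat f_w(x)-\nabla f(x)\|\le A$ for all $x$ and all poisoned $w$.

Under these assumptions, WeiMean satisfies $\limsup_K\mathcal E_K(f)\le\delta^2A^2$. The order is from [1], and the constant follows from Lemma 2 in Appendix A.

### A. Main Results

For $y\in\mathbb R^{\mathcal W}$, write $(\mathcal Ay)(w)=F((y(w+z))_{z\in Q})$ and $\operatorname{osc}y=\max y-\min y$.

**Definition 1 (Monotone aggregator).** An aggregator $F$ is *monotone* if it is nondecreasing in each input and $F(c\mathbf 1\pm y)=c\pm F(y)$ for all $c\in\mathbb R$. It is

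- *anonymous* if it is invariant under permutations of its inputs;
- *scale-free* if $F(ay)=aF(y)$ for all $a>0$;
- *mixing* if for every $n$ there is $J$ with $\operatorname{osc}\mathcal A^Jy\le\frac12\operatorname{osc}y$ for all $y$.

A *ramp* is an input of the form $\ell_g=(g\cdot z)_{z\in Q}$. Every anonymous monotone aggregator vanishes on ramps, because $-\ell_g$ is a permutation of $\ell_g$.

For $\nu\in(0,1]$, a probability vector $p$ on $Q$ is *$\nu$-elliptic* if $p_z=p_{-z}$ and

$$
\sum_zp_z(1-\cos(\omega\cdot z))\ge\nu\min\{1,r^2|\omega|_\infty^2\}\quad\text{for all }\omega\in[-\pi,\pi]^m. \tag{2}
$$

**Definition 2 (Linearity on ramps).** An aggregator $F$ that vanishes on ramps is *$(\kappa,\nu)$-linear on ramps* if there is $\tau>0$ with the following property. For each $\theta$ with $|\theta|_\infty=1$, there are a $\nu$-elliptic $p$ and weights $c_z\ge0$ with $\sum_zc_z\le\kappa$ such that

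$$
\Big|F(y)-F(y')-\sum_zp_z(y_z-y'_z)\Big|\le\sum_zc_z|y_z-y'_z| \tag{3}
$$

whenever $y$ and $y'$ are within $\tau$ of $\ell_\theta$ in the maximum norm.

**Lemma 1.** *The following aggregators are monotone, scale-free and mixing.*

*(a) For $m=1$, the rule $\sum_{j=-r}^rp_jy_{(j)}$, where $y_{(-r)}\le\dots\le y_{(r)}$ are the sorted inputs and $p$ is a symmetric probability vector with $p_1>0$. It is $(0,\nu)$-linear on ramps for some $\nu>0$. This includes $\mathrm{TriMean}_b$ for every $b<r$.*

*(b) For any $m$ and $b\le r^m/2$, both $\mathrm{TriMean}_b$ and $\mathrm{PairTri}_b$. If $m\ge2$, the former is $(7/r,\nu_0)$-linear on ramps, where $\nu_0$ is an absolute constant.*

To model random placement, fix a finite set $\mathcal T$ of types with probabilities $\pi_t>0$. A type specifies a local dataset and whether it is poisoned. Agents draw their types independently. Type $t$ has a cost $H_t$ that is bounded below and has an $L$-Lipschitz gradient. Put

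$$
H=\sum_t\pi_tH_t,\qquad \sigma^2=\sup_x\sum_t\pi_t\|\nabla H_t(x)-\nabla H(x)\|^2,
$$

and assume $\sigma<\infty$. The pooled cost $H$ gives the poisoned data their full weight.

**Theorem 1.** *Let $m\le3$. Let $F$ be monotone, scale-free, mixing and $(\kappa,\nu)$-linear on ramps, with $\kappa\le\nu/90$. Fix $\pi$ and $\varepsilon>0$. With probability tending to one as $n\to\infty$, the following holds simultaneously for all choices of the costs $H_t$. The consensus error is $O(1/K)$, and*

$$
\limsup_{K\to\infty}\mathcal E_K(H)\le\big(C\kappa/\nu^2+\varepsilon\big)^2\sigma^2,
$$

*where $C$ is an absolute constant.*

For TriMean on a ring we have $\kappa=0$, so the bound is arbitrarily small. The consequence is clearest for homogeneous data.

**Corollary 1.** *Suppose that all regular agents have cost $f$, and that each agent is poisoned independently with probability $\delta\in(0,1)$. Suppose that the poisoned cost $\tilde f$ satisfies $\|\nabla\tilde f-\nabla f\|\equiv A$. Fix $\varepsilon>0$. With probability tending to one as $n\to\infty$, every limit point of $\sqrt{\mathcal E_K(f)}$ under $\mathrm{TriMean}_b$ lies within*

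- *$\varepsilon A$ of $\delta A$, if $m=1$ and $b<r$;*
- *$C\sqrt\delta A/r$ of $\delta A$, if $m\in\{2,3\}$, $b\le r^m/2$ and $r$ exceeds an absolute constant.*

*Proof.* Here $\|\nabla H-\nabla f\|\equiv\delta A$ and $\sigma^2=\delta(1-\delta)A^2$. Apply Theorem 1, Lemma 1 and the triangle inequality. ∎

The hypothesis on $\tilde f$ holds for least squares and softmax regression with common features, since changing labels shifts the gradient by a constant vector.

Suppose that the trimming fraction $b/N$ is a constant larger than $\delta$. On a large complete graph, TriMean with this fraction has zero limiting error. On the ring, the proportion of neighborhoods with more than $b$ poisoned agents is exponentially small in $r$. Yet the error is $\delta^2A^2$, as if nothing were trimmed.

Adding a ramp does not change the output of PairTri. This leads to a different behavior.

**Theorem 2.** *For every $m$ there are $c_m,C_m>0$ with the following property. Suppose that every closed neighborhood contains at most $b/2$ poisoned agents, and that $\beta=b/N\le c_m$. Under Assumptions 1–4, for every $n$ and every $A$, $\mathrm{PairTri}_b$ has consensus error $O(1/K)$ and*

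$$
\limsup_{K\to\infty}\mathcal E_K(f)\le C_m\min\{\beta,\,D\beta^2\}\,\xi^2 .
$$

The placement of the data is arbitrary here. PairTri uses the same messages as TriMean. An agent only needs to know which of its neighbors are opposite each other.

### B. Lower Bounds of Learning Errors

The next result shows that a monotone aggregator cannot match Theorem 2 from the unordered messages alone. It concerns scalar models. It covers TriMean, the median (hence the geometric median), the Hodges–Lehmann estimator and Huber's estimator with any threshold.

**Theorem 3.** *Let $q\ge2$ divide $n$, and poison the agents whose first coordinate is divisible by $q$, so that $\delta=1/q$. In each case below there are scalar quadratic costs satisfying Assumptions 1–4 for which the stated bound holds, with $x^0=0$, for every anonymous monotone aggregator. The aggregator may vary with the agent, the iteration and $K$.*

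*(a) If $q\le r+1$ and $n\ge18r^2$, then $\delta_{\max}\le2\delta$ and*

$$
\liminf_{K\to\infty}\mathcal E_K(f)\ge\Big(\frac12-\frac{9r^2}n\Big)^2\min\{\xi^2,\delta^2A^2\}.
$$

*(b) If $m\ge2$, $q$ divides $2r+1$ and $2r+1\ge16q^2$, then $\delta_{\max}=\delta$ and, as $n\to\infty$,*

$$
\liminf_{K\to\infty}\mathcal E_K(f)\ge\Big(1-\frac{3q}{\sqrt{2r+1}}-o(1)\Big)^2\min\{\xi^2,\delta^2A^2\}.
$$

Table I collects the bounds.

| Aggregator | Worst-case learning error |
|---|---|
| WeiMean | at most $\delta^2A^2$ |
| Any anonymous monotone rule | at least $(\frac14-o(1))\min\{\xi^2,\delta^2A^2\}$ |
| The same, with $m\ge2$ and $r\to\infty$ | at least $(1-o(1))\min\{\xi^2,\delta^2A^2\}$ |
| PairTri, with $\delta$ small | $O(\delta^2\xi^2)$ |

*Table I. Scalar models on large rings and tori, with the placement of Theorem 3.*

**Remark 1.** In Theorem 3, the regular agents all have the same cost outside a strip whose width does not depend on $n$. If this strip is poisoned instead, the proof gives the same bounds with $\xi=0$ and with $\delta^2A^2$ in place of the minimum. The global contamination rate is then $\delta+O(1/n)$.

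**Remark 2.** All results let $K\to\infty$ on a fixed network, and the transient terms depend on that network. The proof of Theorem 1 relies on a rare cluster, so it needs very large $n$, whereas Theorem 3(a) needs only $n$ of order $r^2$. Theorem 1 does not cover the median. We make no claim about non-monotone rules such as FABA and IOS.

## IV. Conclusion

On large rings and tori, a vanishing disagreement between neighbors is enough to hide poisoned messages. With random placement on a ring, this disagreement forms by itself and turns the trimmed mean into the weighted mean. With worst-case data, it limits every anonymous monotone aggregator. Pairing opposite neighbors removes the effect. Finding an analogue of this pairing for irregular networks remains open.

## Appendix A: The Effective Gradient

In this appendix, $F$ is monotone, scale-free and mixing, and the network is fixed. By Definition 1, $\mathcal A$ is nonexpansive for both the maximum norm and $\operatorname{osc}$.

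For each $s\in\mathbb R^{\mathcal W}$, there are a function $\phi$ and a number $\Lambda(s)$ with

$$
\mathcal A\phi-\phi+s=\Lambda(s)\mathbf 1,\qquad\operatorname{osc}\phi\le2J\operatorname{osc}s. \tag{4}
$$

To see this, let $\phi_\eta$ be the fixed point of the contraction $\phi\mapsto(1-\eta)\mathcal A\phi+s$. Iterating $J$ times gives $\operatorname{osc}\phi_\eta\le\frac12\operatorname{osc}\phi_\eta+J\operatorname{osc}s$. Also $\eta\|\phi_\eta\|_\infty\le\|s\|_\infty$. A subsequential limit of $(\phi_\eta-\phi_\eta(0),\ \eta\phi_\eta(0))$ as $\eta\to0$ gives (4).

The function $u=\phi-s$ satisfies $\mathcal A(u+s)=u+\Lambda(s)$. Hence $T$ iterations of $y\mapsto\mathcal A(y+s)$, started at $0$, end within $\operatorname{osc}u$ of $T\Lambda(s)$. In particular $\Lambda(s)$ is unique, lies between $\min s$ and $\max s$, and satisfies $\Lambda(as+c)=a\Lambda(s)+c$ for all real $a,c$.

Define the *effective gradient* $\Gamma$ by $\Gamma_i(x)=\Lambda\big((\partial_i\hat f_w(x))_w\big)$. For WeiMean, averaging (4) shows that $\Gamma$ is the average of all local gradients.

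**Lemma 2.** *Suppose that Assumptions 2–4 hold. Let $H$ be bounded below with an $L$-Lipschitz gradient, and suppose that $\|\Gamma(x)-\nabla H(x)\|\le e$ for all $x$. Then the consensus error is $O(1/K)$ and $\mathcal E_K(H)\le e^2+O(K^{-1/4})$.*

*Proof.* Constants $C$ may depend on everything except $k$ and $K$.

Let $\Omega_k$ be the largest oscillation over the agents of a coordinate of $x^k$. The gradients used at iteration $k$ have oscillation at most $C(1+\Omega_k)$. Nonexpansiveness and mixing give

$$
\Omega_k\le C\gamma\sum_{j<k}(1+\Omega_j),\qquad
\Omega_{k+J}\le\tfrac12\Omega_k+C\gamma\sum_{j<J}(1+\Omega_{k+j}).
$$

By induction, $\Omega_k\le4CJ\gamma$ once $4CJ\gamma\le1$. This proves the consensus bound.

Split time into blocks of length $T=\lceil\gamma^{-1/2}\rceil$, extending the run to complete the last block. Consider a block starting at $k$, and put $x=\bar x^k$ and $G=\|\nabla H(x)\|$. All local gradients at $x$ have norm at most $C(1+G)$. By Gronwall's inequality, all models stay within $C\gamma T(1+G)$ of $x$ during the block.

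Compare (1) with the iteration that starts from consensus at $x$ and freezes all gradients at $x$. The frozen iteration ends at $x-\gamma T\,\Gamma(x)+O(\gamma)$. By nonexpansiveness, the two iterations differ by at most $C\gamma+C\gamma^2T^2(1+G)$. Therefore

$$
\bar x^{k+T}=x-\gamma T(\nabla H(x)+\zeta),\qquad\|\zeta\|\le e+C\sqrt\gamma(1+G).
$$

For $\gamma T\le1/L$, smoothness gives

$$
H(\bar x^{k+T})\le H(x)-\tfrac12\gamma T\,(G^2-\|\zeta\|^2).
$$

We have $\|\zeta\|^2\le e^2+C\sqrt\gamma(1+G^2)$. Summing over blocks shows that the average of $G^2$ is at most $e^2+O(\sqrt\gamma+1/(\gamma K))$. Within a block, $\|\nabla H(\bar x^{k+j})\|\le G+C\sqrt\gamma(1+G)$. The claim follows. ∎

## Appendix B: Proof of Lemma 1

We begin with two Fourier estimates. For a periodic function $u$, let $\langle u\rangle$ be its mean and $\|u\|_2=\langle u^2\rangle^{1/2}$. For a probability vector $p$, let $Pu(w)=\sum_zp_zu(w+z)$. Define the real vector field $\mathsf Du$ by the Fourier multiplier $i\omega\,\mathbf 1\{|\omega|_\infty\le1/r\}$, and put

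$$
e_z[u](w)=u(w+z)-u(w)-z\cdot\mathsf Du(w).
$$

Write $jQ=\{-jr,\dots,jr\}^m$.

**Lemma 3.** *(a) If $p$ is $\nu$-elliptic, then $\|e_z[u]\|_2\le(5m^2/\nu)\|u-Pu\|_2$ for all $z\in3Q$.*

*(b) The uniform distribution on any symmetric set $S\subseteq Q$ with $|S|\ge3N/4$ is $\nu_0$-elliptic, for an absolute constant $\nu_0$.*

*Proof.* (a) The multiplier of $e_z$ has modulus at most $(\omega\cdot z)^2/2\le5m^2r^2|\omega|_\infty^2$ if $|\omega|_\infty\le1/r$, and at most $2$ otherwise. Apply (2) and Parseval's identity.

(b) Choose a coordinate $j$ with $|\omega_j|=|\omega|_\infty>0$, and let $h=\min\{\lfloor r/2\rfloor,\lfloor\pi/|\omega_j|\rfloor\}$. Then

$$
|e^{ih\omega_j}-1|\ge\tfrac2{3\pi}\min\{1,r|\omega|_\infty\}.
$$

Let $z'$ be $z$ shifted by $h$ in coordinate $j$. At least $3N/4$ points $z\in Q$ have $z'\in Q$, so at least $N/4$ have $z,z'\in S$. For these points,

$$
|e^{ih\omega_j}-1|^2\le2|e^{i\omega\cdot z}-1|^2+2|e^{i\omega\cdot z'}-1|^2 .
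$$

Summing shows that the left side of (2) is at least $|e^{ih\omega_j}-1|^2/32$. ∎

*Proof of Lemma 1.* The rules are clearly monotone and scale-free. For mixing, take $y$ with minimum $0$ and maximum $1$. Let $U_t$ and $V_t$ be the sets on which $\mathcal A^ty$ equals $1$ and $0$, respectively. It suffices to show that one of them is empty after a number of steps that does not depend on $y$. Compactness then gives a uniform contraction of the oscillation.

(a) Work on $\mathbb Z$, and let $\Delta_t$ be the distance between $U_t$ and $V_t$. Since $p_{\pm1}>0$, a point of $U_{t+1}$ has at least $r+2$ points of $U_t$ in its neighborhood. The same holds for $V$.

Take a closest pair of points from $U_{t+1}$ and $V_{t+1}$. Their neighborhoods span an interval of $2r+1+\Delta_{t+1}$ sites. This interval contains at least $2r+4$ points of $U_t\cup V_t$ and at least $\Delta_t-1$ other points. Thus $\Delta_{t+1}\ge\Delta_t+2$. By periodicity, one of the sets is empty after $n$ steps.

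An input within $1/2$ of $\ell_{\pm1}$ is already sorted by position, so $F(y)=\sum_zp_zy_z$ there. Since $p_1>0$, (2) holds for some $\nu>0$.

(b) Fix a cube of side $r+1$. One of the sets $\{y<1\}$ and $\{y>0\}$, say the first, has more than $b$ points in it. Under either rule, an agent with more than $b$ inputs below $1$ outputs a value below $1$. So the whole cube is below $1$ after one step. An agent within maximum-norm distance one of a cube of side at least $r+1$ sees at least $r^m>b$ of its points. The cube therefore grows at every step until it covers the torus.

Now let $m\ge2$ and $|\theta|_\infty=1$. Let $S$ be a symmetric set of $N-2b$ points of $Q$ with the smallest values of $|\theta\cdot z|$, and let $a$ be the largest of these values. Since $2b\le r^m\le N/4$, the uniform distribution $p$ on $S$ is $\nu_0$-elliptic. Put

$$
Z=\{z\in Q:\ a-2\le|\theta\cdot z|\le a+2\}.
$$

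Counting along a coordinate with $|\theta_j|=1$ gives $|Z|\le10N/(2r+1)$.

If $y$ is within $1$ of $\ell_\theta$, its order statistics are within $1$ of those of $\ell_\theta$. Hence the positions kept by TriMean agree with $S$ outside $Z$. Integrating along the segment from $y'$ to $y$ gives (3) with $\tau=1$ and $c_z=\mathbf 1_Z(z)/(N-2b)$. These weights sum to at most $7/r$. ∎

## Appendix C: Proof of Theorem 1

Let $t(w)$ be the type of agent $w$. We show that, with probability tending to one,

$$
\Lambda(s)\le C\kappa/\nu^2+7\varepsilon \tag{5}
$$

for all $s(w)=a_{t(w)}$ with $\sum_t\pi_ta_t=0$ and $\sum_t\pi_ta_t^2=1$.

This suffices. Apply (5) to each centered and normalized gradient coordinate, and to its negative. Summing squares gives $\|\Gamma-\nabla H\|\le(C\kappa/\nu^2+7\varepsilon)\sigma$. Lemma 2 then proves the theorem, after renaming $\varepsilon$.

The idea is to touch the function $\phi$ of (4) from above by a flat paraboloid, centered on a cluster where $s\le0$. If the contact is inside the cluster, (5) is immediate. Outside the cluster the paraboloid is steep, so the aggregator is nearly linear there.

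Below, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$. They may depend on $F$, $\pi$ and $\varepsilon$, but are uniform in $a$, $\theta$ and $n$. The radius $\ell$ is a sufficiently large constant with the same dependence.

**Step 1: Clusters with typical surroundings exist.** Identify a cube of odd side $M\le n$ with $(\mathbb Z/M\mathbb Z)^m$. Normalize its Fourier coefficients as averages, and index them by $j$ with $|j|_\infty<M/2$. Call the cube *balanced* if, for every type $t$, all Fourier coefficients of $\mathbf 1\{t(\cdot)=t\}-\pi_t$ have modulus at most $M^{1/4-m/2}$. By Hoeffding's inequality, this fails with probability at most

$$
4|\mathcal T|M^me^{-\sqrt M}. \tag{6}
$$

Given an origin, let $B_v$ be the cube centered at $v$ with side $2\lfloor|v|_\infty^{1/3}\rfloor+1$. Call the origin *good for $t$* if:

1. all agents with $|w|_\infty\le\ell$ have type $t$;
2. each $B_v$ with $\ell<|v|_\infty\le n/2$ becomes balanced after some reassignment of the types of those agents.

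First restrict condition 2 to $|v|_\infty\le\sqrt n$. For large $\ell$, it has probability at least $1/2$ by (6). It depends only on types outside the cluster, so it is independent of condition 1. The two conditions thus hold with probability at least $\frac12\pi_t^{(2\ell+1)^m}$.

They involve only agents within distance $2\sqrt n$ of the origin. The number of disjoint regions of this size tends to infinity, so some origin satisfies them with probability tending to one.

By (6), with probability tending to one, all cubes of odd side between $n^{1/6}$ and $n$ are also balanced. This covers $|v|_\infty>\sqrt n$. Hence every type has a good origin with probability tending to one. We work on this event, which does not depend on $a$.

**Step 2: A corrector on a balanced cube.** Let $s'$ be the values $a_{t(w)}$ on a balanced cube of side $M$, extended periodically. Since $|a_t|\le\pi_t^{-1/2}$, all Fourier coefficients of $s'$ are $O(M^{1/4-m/2})$. Moreover $\|s'\|_2\le2$ for large $M$.

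Fix $\theta$, with its $p$ and $c_z$ from Definition 2. Put

$$
E[\psi]=\sum_zc_z\,|e_z[\psi]|,\qquad\chi=5m^2\kappa/\nu\le\tfrac12 .
$$

We seek an $M$-periodic function $\psi$ of mean zero with

$$
\psi-P\psi=s'+E[\psi]-\lambda,\qquad\lambda=\langle s'+E[\psi]\rangle. \tag{7}
$$

By (2), $I-P$ is invertible on functions of mean zero. By Lemma 3(a), (7) is a fixed point equation for a $\chi$-contraction in the norm $\|\psi-P\psi\|_2$. Its solution satisfies $\|E[\psi]\|_2\le\chi(2+\|E[\psi]\|_2)$. Therefore

$$
\|E[\psi]\|_2\le4\chi,\qquad\lambda\le4\chi+o(1). \tag{8}
$$

Equations (2) and (7) also give

$$
\sum_j|\hat\psi(j)|\le\frac1\nu\sum_{j\ne0}\Big(1+\frac{M^2}{r^2|j|_\infty^2}\Big)\Big(|\widehat{s'}(j)|+|\widehat{E[\psi]}(j)|\Big).
$$

For $m\le3$, the terms involving $s'$ sum to $O(M^{7/4})$. For the other terms, use the Cauchy–Schwarz inequality, (8), and the convergence of $\sum_{j\ne0}|j|_\infty^{-4}$ for $m\le3$. We obtain

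$$
\sum_j|\hat\psi(j)|\le\frac{C_1\chi M^2}{\nu r^2}+O(M^{7/4}), \tag{9}
$$

with $C_1$ absolute. This sum bounds $|\psi|$. It also bounds $|z\cdot\mathsf D\psi|/m$ for $z\in Q$.

**Step 3: Comparison.** Take an origin that is good for a type minimizing $a_t$. Let $\phi$ solve (4), and set

$$
\alpha=\frac\varepsilon{r^2},\qquad\alpha'=\alpha+\frac{20C_1\chi}{\nu r^2}.
$$

Let $v$ maximize $\phi(w)-\alpha|w|^2$ over $\mathbb Z^m$, where $|\cdot|$ is the Euclidean norm. Periodicity gives $|v|_\infty\le n/2$.

Suppose first that $|v|_\infty\le\ell$. Then $s(v)\le0$, and

$$
\phi(v+z)-\phi(v)\le2\alpha v\cdot z+\alpha mr^2\quad\text{for }z\in Q.
$$

Since $F$ is monotone and vanishes on ramps, (4) gives $\Lambda(s)\le3\varepsilon$.

Now suppose that $|v|_\infty>\ell$, so that the side $M$ of $B_v$ is large. Let $s'$ be the values on $B_v$ after the reassignment that balances it. The cluster has the smallest value of $a$, so $s\le s'$ on $B_v$. Take $\psi$ from Step 2 with $\theta=v/|v|_\infty$. Let $w$ maximize

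$$
\phi(w)-\alpha|w|^2-\alpha'|w-v|^2-\psi(w)
$$

over $B_v$. Comparing with the value at $v$ and using (9), we get

$$
\alpha'|w-v|^2\le2\|\psi\|_\infty\le\alpha'M^2/10 .
$$

Hence $w+Q\subseteq B_v$. With $g=2\alpha w+2\alpha'(w-v)$, it follows that for $z\in Q$,

$$
\phi(w+z)-\phi(w)\le y_z+(\alpha+\alpha')mr^2,\qquad y_z:=g\cdot z+\psi(w+z)-\psi(w).
$$

Let $y'$ be the ramp with slope $g+\mathsf D\psi(w)$. Then $F(y')=0$ and $y_z-y'_z=e_z[\psi](w)$.

By (9), both $y$ and $y'$ are within $O(M^2)$ of $2\alpha|v|_\infty\ell_\theta$, while $|v|_\infty$ is of order $M^3$. After division by $2\alpha|v|_\infty$, both are therefore within $\tau$ of $\ell_\theta$. Since $F$ is scale-free, (3) and (7) give

$$
F(y)\le(P\psi-\psi+E[\psi])(w)=\lambda-s'(w).
$$

Evaluating (4) at $w$ and using (8), we conclude that

$$
\Lambda(s)\le\lambda-s'(w)+s(w)+(\alpha+\alpha')mr^2\le4\chi+\frac{60C_1\chi}\nu+7\varepsilon .
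$$

This proves (5). ∎

## Appendix D: Proof of Theorem 2

Constants $C$ depend only on $m$. For small $c_m$ we have $\beta\le1/4$ and $b\le r^m/2$, so Lemma 1(b) and Appendix A apply.

Suppose that $y,y'\in\mathbb R^Q$ differ in at most $b$ entries. Then $\mathrm{TriMean}_b(y)$ lies between the averages of the lowest and of the highest $N-2b$ entries of $y'$. Let $\bar y'$ be the mean of $y'$. Deleting a set $I$ of $2b$ entries changes this mean by $(2b\bar y'-\sum_{z\in I}y'_z)/(N-2b)$. Hence

$$
|\mathrm{TriMean}_b(y)-\bar y'|\le\min\Big\{8\beta\max_z|y'_z|,\ \ 5\sqrt\beta\Big(\frac1N\sum_z|y'_z|^2\Big)^{1/2}\Big\}. \tag{10}
$$

Let $s\in\mathbb R^{\mathcal W}$ have mean zero over the regular agents, and put $s^0=s\mathbf 1_{\mathcal R}$. Let $u$ satisfy $\mathcal A(u+s)=u+\Lambda(s)$. Let $P$ be the uniform average over $Q$, and set

$$
h=u-Pu,\qquad d_z(w)=\tfrac12\big(u(w+z)+u(w-z)\big)-u(w).
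$$

For every $w$, the number $\Lambda(s)$ is the trimmed mean of the values $d_z(w)+\frac12(s(w+z)+s(w-z))$. Replacing $s$ by $s^0$ changes at most $b$ of them. Call the resulting vector $y'(w)$. Then

$$
\Lambda(s)=-h+Ps^0+E,
$$

where $|E(w)|$ is bounded by (10). Averaging over the torus gives

$$
\Lambda(s)=\langle E\rangle,\qquad h=Ps^0+E-\langle E\rangle. \tag{11}
$$

Since $d_z=\frac12(e_z[u]+e_{-z}[u])$, Lemma 3 gives $\|d_z\|_2\le C\|h\|_2$. The second bound in (10), together with (11), yields

$$
\|E\|_2\le C\sqrt\beta\,(\|s^0\|_2+\|E\|_2).
$$

For small $c_m$, the last term can be absorbed on the left. Thus

$$
|\Lambda(s)|\le C\sqrt\beta\,\|s^0\|_2. \tag{12}
$$

For the other estimate, define $\|h\|_*=\big\|\max_{z\in Q}|h(\cdot+z)|\big\|_2$. Since $u=h+Pu$, the function $z\mapsto u(w+z)$ on $2Q$ differs from the affine function $u(w)+z\cdot\mathsf Du(w)$ by at most

$$
V(w)=\max_{z\in2Q}|h(w+z)|+\frac1N\sum_{z\in3Q}|e_z[u](w)| .
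$$

Second differences of affine functions vanish, so $|d_z(w+z')|\le2V(w)$ for all $z,z'\in Q$. Covering $2Q$ by $2^m$ translates of $Q$ and using Lemma 3 gives $\|V\|_2\le C\|h\|_*$.

By (11), $\|h\|_*\le\|s^0\|_\infty+2\|E\|_*$. The first bound in (10) now yields $\|E\|_*\le C\beta(\|s^0\|_\infty+\|E\|_*)$. For small $c_m$, this gives

$$
|\Lambda(s)|\le C\beta\,\|s^0\|_\infty. \tag{13}
$$

Apply (12) and (13) to $s(w)=\partial_i\hat f_w(x)-\partial_if(x)$, and sum the squares over $i$. By Assumption 3,

$$
\|\Gamma(x)-\nabla f(x)\|^2\le C\min\{\beta,D\beta^2\}\,\xi^2 .
$$

Lemma 2 with $H=f$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

For a bounded random variable $Y$, let $\operatorname{mid}Y$ be the largest $c$ such that $Y-c$ stochastically dominates $c-Y$. This functional respects stochastic dominance, translations and positive scalings. For the empirical distribution of a vector with sorted entries $y_{[1]}\le\dots\le y_{[N]}$,

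$$
\operatorname{mid}y=\min_i\tfrac12\big(y_{[i]}+y_{[N+1-i]}\big).
$$

Let $F$ be anonymous and monotone, and let $c=\operatorname{mid}y$. Then $F(y)\ge F(2c\mathbf 1-y)=2c-F(y)$. Thus, as in [14],

$$
F(y)\ge\operatorname{mid}y. \tag{14}
$$

Let $\mathcal P$ be the poisoned set. Every neighborhood has a poisoned fraction of at most $\lceil(2r+1)/q\rceil/(2r+1)$, which gives the claims on $\delta_{\max}$. Put $h=\min\{\xi,\delta A\}$, and assume $h>0$.

**Step 1: A ramp hides the poisoned messages.** We find a direction $\theta$, a slope $g>0$ and a rate $\lambda\in(0,h)$ such that, for every $w$ and both signs,

$$
\operatorname{mid}\big(\pm g\,\theta\cdot z+qh\,\mathbf 1_{\mathcal P}(w+z)\big)_{z\in Q}\ge\lambda. \tag{15}
$$

By reflection, it suffices to treat the plus sign.

*Case (a).* Take $\theta=(1,0,\dots,0)$, $g=h$ and $\lambda=h/2$. The empirical distribution does not depend on $m$, so let $m=1$. Index the sorted entries by $-r,\dots,r$, and fix $0\le j\le r$.

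The $r-j$ entries with $z>j$ are at least $h(j+1)$. So is the entry of the poisoned agent in $\{j+1-q,\dots,j\}$, and this interval lies in $Q$ because $q\le r+1$. Hence $y_{(j)}\ge h(j+1)$. Also $y_{(-j)}\ge-hj$. Adding these bounds proves (15).

*Case (b).* Put $S=2r+1$ and $a=q\sqrt S\le S/4$. Take

$$
\theta=(1,1,0,\dots,0),\qquad g=qh/a,\qquad\lambda=h\big(1-3q/\sqrt S\big).
$$

Let $z$ be uniform on $Q$, and let $B=\mathbf 1_{\mathcal P}(w+z)$. Split the range of $z_1$ into blocks of $q$ consecutive values. Each block contains one poisoned value, so the block of $z_1$ is independent of $B$. We can therefore couple $z_1+z_2$, to within $q$, with a variable $Z$ that is independent of $B$ and is a sum of two independent uniform variables on $[-S/2,S/2]$. Its tail is

$$
\Pr(Z>t)=\frac{(S-t)_+^2-2(-t)_+^2}{2S^2}\quad\text{for }t\ge-S.
$$

Let $X=a(B-\delta)$ and $\Psi(t)=\mathbb E(t+X)_+^2-\mathbb E(t-X)_+^2$. Since $\mathbb EX=0$, the function $\Psi$ is even. For $t\ge0$,

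$$
\Psi(-t)=\delta\big((1-\delta)a-t\big)_+^2-(1-\delta)(\delta a-t)_+^2 .
$$

Since $\delta\le1/2$, we have $(\delta a-t)_+\le\frac\delta{1-\delta}((1-\delta)a-t)_+$. Hence $0\le\Psi\le\delta a^2$, and $\Psi$ vanishes outside $[-a,a]$. For $t\ge0$, it follows that

$$
\Pr(Z+X>t)-\Pr(Z+X<-t)=\frac{\Psi(S-t)-2\Psi(-t)}{2S^2}\ge-\frac{\delta a^2}{S^2}\,\mathbf 1\{t\le a\}.
$$

The density of $Z+X$ is at least $1/(2S)$ on $[-a,a]$. A shift to the right by $2\delta a^2/S\le a$ therefore removes this deficit, so $\operatorname{mid}(Z+X)\ge-2\delta a^2/S$. The left side of (15) is thus at least

$$
g\big(\delta a-2\delta a^2/S-q\big)=\lambda .
$$

**Step 2: A strip sustains the ramp.** Let

$$
\rho=\max_{z\in Q}|\theta\cdot z|,\qquad\ell=\frac{g\rho^2}{2(h-\lambda)}.
$$

The strip consists of the agents for which $\theta\cdot w$ is within $\ell+2\rho$ of a multiple of $n$. Take $\hat f_w(x)=\frac L2x^2-s(w)x$, where $s=qh$ on poisoned agents, $s=h$ on regular agents in the strip, and $s=0$ elsewhere.

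The mean $\bar s$ of $s$ over the regular agents lies in $[0,h]$, so Assumptions 1–4 hold. At least half of the agents are regular, so

$$
\bar s\le2h(2\ell+4\rho+1)/n. \tag{16}
$$

Let $\varphi(t)=-gt^2/(2\ell)$ for $|t|\le\ell$, and $\varphi(t)=-g|t|+g\ell/2$ otherwise. Define $\Phi(w)=\varphi(\theta\cdot w)\le0$ on $\mathbb Z^m$. We claim that for every $w$,

$$
\operatorname{mid}\big((\Phi+s)(w+z)\big)_{z\in Q}\ge\Phi(w)+\lambda. \tag{17}
$$

If $|\theta\cdot w|\ge\ell+\rho$, then $\Phi$ is affine on $w+Q$, and (17) follows from (15). Otherwise $s\ge h$ on $w+Q$, and

$$
\Phi(w+z)\ge\Phi(w)+\varphi'(\theta\cdot w)\,\theta\cdot z-(h-\lambda).
$$

Since $\operatorname{mid}$ vanishes on ramps, (17) follows in this case too.

**Step 3: Every model is displaced.** Take $K$ large enough that $\gamma L<1$. Let $c_0=0$ and $c_{k+1}=(1-\gamma L)c_k+\gamma\lambda$. We claim that

$$
x_w^k\ge c_k+\frac{\gamma}{1-\gamma L}\Phi(w)\quad\text{for all }w\in\mathbb Z^m .
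$$

This holds at $k=0$. If it holds at $k$, the messages are at least $(1-\gamma L)c_k+\gamma(\Phi+s)$. By (14) and (17), $x_w^{k+1}\ge c_{k+1}+\gamma\Phi(w)$. Since $\Phi\le0$, the claim holds at $k+1$.

Every agent has a representative in $\mathbb Z^m$ with $\Phi(w)\ge-gn/2$. Moreover, $Lc_k=\lambda(1-(1-\gamma L)^k)$. Hence

$$
\nabla f(\bar x^k)=L\bar x^k-\bar s\ge\lambda-\bar s-o(1)
$$

for all but $o(K)$ iterations. This gives $\liminf_K\mathcal E_K(f)\ge(\lambda-\bar s)_+^2$.

In case (a), $\rho=r$ and $\ell=r^2$, so (16) gives $\bar s\le9hr^2/n$. In case (b), (16) gives $\bar s/h\to0$ as $n\to\infty$. ∎
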